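# A Sharp Degeneracy Threshold for the Semismooth Newton Method for Constrained Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

The semismooth Newton method for the augmented Lagrangian subproblems of the constrained Lasso is known to converge superlinearly when the constraint matrix, restricted to the support of the solution, has full row rank. In this paper we determine how large the rank deficiency $\kappa$ may be. The unmodified method converges multi-step quadratically from every starting point if $\kappa\le 2$, and for almost all data if $\kappa=3$. Both statements are sharp: convergence can be merely linear when $\kappa=3$, and for each $\kappa\ge4$ this happens on an open set of data and starting points. For total variation denoising on an open set of $3\times3$ images, the method started at zero accepts every unit step and converges with ratio exactly $1/4$. With exact line search there is no threshold.

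## 1 Introduction

Prior information in sparse regression often takes the form of linear equations. This leads to the constrained Lasso (Gaines et al., 2018)

$$\min_x\ \tfrac12\|Ax-b\|^2+\lambda\|x\|_1\quad\text{s.t.}\quad Bx=d,\tag{1}$$

where $A\in\mathbb R^{m\times n}$, $B\in\mathbb R^{s\times n}$ and $\lambda>0$.

One example is regression on compositional data, where the coefficients sum to zero within each of several groups (Shi et al., 2016). Another is the generalized Lasso with penalty $\|D\xi\|_1$. There one substitutes $x=D\xi$, and the constraints describe the range of $D$.

Deng and So (2019) solve (1) by an augmented Lagrangian method (ALM) on the dual, with a regularized semismooth Newton method as the inner solver. They prove that this solver converges superlinearly under *constraint nondegeneracy*: the columns of $B$ on the support of the solution must span $\mathbb R^s$. Sparsity works against this condition. It fails in the first example as soon as one group is not selected, and in total variation denoising as soon as the solution is constant on a $2\times2$ block of pixels.

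We therefore ask how much degeneracy their method tolerates. We measure it by the *defect* $\kappa$, the codimension of the span of those columns.

**Our contributions.** We answer this question for every $\kappa$.

| Defect | Convergence of the unmodified method |
|---|---|
| $\kappa=0$ | quadratic (Deng and So, 2019) |
| $\kappa=1,2$ | multi-step quadratic for all data |
| $\kappa=3$ | multi-step quadratic for almost all data; only linear for some |
| $\kappa\ge4$ | only linear on an open set of data and starting points |

The positive results hold from every starting point and need neither strict complementarity nor an isolated solution. They cover all problems with at most two constraints, and extend to any number of constraints with disjoint supports. The negative results occur already for the fused Lasso on a $3\times3$ grid with the zero initialization. We also prove that exact line search gives $(\kappa+1)$-step convergence of order $3/2$ for all data.

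## 2 Related work

Semismooth Newton augmented Lagrangian methods were developed for semidefinite programming by Zhao et al. (2010) and for the Lasso by Li et al. (2018). Their local theory rests on a nonsingular generalized Hessian. With linear constraints, this is obtained from nondegeneracy (Deng and So, 2019; Wang and Tang, 2021).

For convex functions with a Lipschitz Hessian, an error bound can replace nonsingularity (Li et al., 2004). Lee and Wright (2026) prove results of this kind for proximal Newton methods, which keep the nonsmooth term in the subproblem. Hu et al. (2022) treat semismooth equations under an error bound together with smoothness near the solution or on an active manifold, obtained for instance from strict complementarity. Our examples satisfy the error bound and have strictly complementary solutions, but the iterates converge to a different solution.

Other works avoid nondegeneracy by changing the algorithm. Facchinei et al. (2014) solve a linear program at each step, and Li et al. (2020) add a proximal term to the subproblem. Most recently, Ding et al. (2026) treat degenerate polyhedral projection by moving each iterate to an extreme point at which a nonsingular Jacobian exists. These results do not give the rate of the plain regularized method.

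Two earlier results are close in spirit to ours. Ben Gharbia and Gilbert (2012) show that the undamped Newton-min method for P-matrix complementarity problems converges in dimension at most two and can cycle from dimension three on. Their Jacobians are nonsingular and their cycles stay away from the solution, whereas ours converge to it. Han (1980) proves finite termination of an unregularized Newton method with exact line search for linear inequalities. Theorem 3 adapts an idea from that setting: a minimizing step keeps violated inequalities violated.

## 3 Problem formulation and the semismooth Newton method

### 3.1 The ALM subproblem and its defect

As in Deng and So (2019), we assume that $\operatorname{rank}B=s$. Fix the current ALM iterate $x\in\mathbb R^n$ and the penalty $\sigma>0$. For $y=(u,v)\in\mathbb R^m\times\mathbb R^s$, put

$$\bar A=\begin{bmatrix}A\\-B\end{bmatrix},\qquad z(y)=x/\sigma-\bar A^Ty,$$

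and let $\operatorname{soft}(z)_i=\operatorname{sign}(z_i)(|z_i|-\lambda)_+$. Up to a constant, the ALM subproblem minimizes

$$\theta(y)=\tfrac12\|u\|^2+\langle b,u\rangle-\langle d,v\rangle+\tfrac\sigma2\|\operatorname{soft}(z(y))\|^2.\tag{2}$$

This function is convex. It grows quadratically because $B$ has full row rank, so its set $Y^*$ of minimizers is nonempty and compact. Its gradient

$$\nabla\theta(y)=\big(u+b-\sigma A\operatorname{soft}(z(y)),\ -d+\sigma B\operatorname{soft}(z(y))\big)\tag{3}$$

is Lipschitz with constant $L=1+\sigma\|\bar A\|^2$.

For $y^*\in Y^*$, (3) shows that $x^+=\sigma\operatorname{soft}(z(y^*))$ satisfies the KKT conditions of

$$\min_{x'}\ \tfrac12\|Ax'-b\|^2+\lambda\|x'\|_1+\tfrac1{2\sigma}\|x'-x\|^2\quad\text{s.t.}\quad Bx'=d.\tag{4}$$

Hence $x^+$ does not depend on $y^*$. Let $S$ be its support. Subscripts on $A$, $B$ and $\bar A$ select columns.

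**Definition 1.** The *defect* of the subproblem is $\kappa=s-\operatorname{rank}B_S$.

Constraint nondegeneracy is the condition $\kappa=0$.

### 3.2 The semismooth Newton method

Let $H=\operatorname{diag}(\mathbf I_m,0)$, $E=\operatorname{diag}(0,\mathbf I_s)$ and

$$V(y)=H+\sigma\sum_{i:\,|z_i(y)|>\lambda}\bar A_i\bar A_i^T.$$

The following is Algorithm 2 of Deng and So (2019), with the generalized Jacobian and the exact linear solves of their Section 4.1.

> **Algorithm 1.** Choose $\mu\in(0,1/2)$, $\delta,\tau_1,\tau_2\in(0,1)$ and $y^0$. While $\nabla\theta(y^j)\ne0$:
>
> 1. Put $\epsilon_j=\tau_1\min\{\tau_2,\|\nabla\theta(y^j)\|\}$ and solve $(V(y^j)+\epsilon_jE)p^j=-\nabla\theta(y^j)$.
> 2. Take the largest $\alpha_j\in\{1,\delta,\delta^2,\dots\}$ with
> $$\theta(y^j+\alpha_jp^j)\le\theta(y^j)+\mu\alpha_j\langle\nabla\theta(y^j),p^j\rangle.\tag{5}$$
> 3. Put $y^{j+1}=y^j+\alpha_jp^j$.

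A step is a *unit step* if $\alpha_j=1$ and is *damped* otherwise. By *exact line search* we mean that $\alpha_j$ instead minimizes $\theta(y^j+\alpha p^j)$ over $[0,1]$. The upper bounds below are trivial for a run that terminates, so we prove them for infinite runs.

## 4 Newton steps near a degenerate solution

In this section we describe a single step near a solution. All proofs are in Appendix A. The first statement follows from a standard error bound argument (cf. Luo and Tseng, 1992).

**Proposition 1.** *With either line search, $y^j$ converges to some $y^*\in Y^*$. Put $e_j=\|y^j-y^*\|$ and $\Delta_j=\theta(y^j)-\theta(y^*)$. Then $\Delta_j$ decreases to zero at least Q-linearly, the Armijo step sizes are bounded away from zero, and there is $c_0>0$ such that, for large $j$,*

$$c_0e_j^2\le\Delta_j\le\tfrac L2\operatorname{dist}(y^j,Y^*)^2\le\tfrac L2e_j^2.\tag{6}$$

Thus $e_j$ has the same order as the distance to the whole solution set.

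Fix $y^*\in Y^*$ and write $z^*=z(y^*)$, so that $S=\{i:|z_i^*|>\lambda\}$. Define

$$I=\{i:|z_i^*|=\lambda\},\qquad a_i=-\operatorname{sign}(z_i^*)\bar A_i,\qquad V_J=H+\sigma\sum_{i\in S\cup J}a_ia_i^T\quad(J\subseteq I).$$

Let $J(h)=\{i\in I:\langle a_i,h\rangle>0\}$. For small $h$ we have $V(y^*+h)=V_{J(h)}$ and $\theta(y^*+h)-\theta(y^*)=f(h)$, where

$$f(h)=\tfrac12\langle h,V_\emptyset h\rangle+\tfrac\sigma2\sum_{i\in I}\langle a_i,h\rangle_+^2=\tfrac12\langle h,V_{J(h)}h\rangle.\tag{7}$$

We use (7) to define $f$ for all $h$. The space

$$W=\ker V_\emptyset=\{0\}\times\ker B_S^T$$

has dimension $\kappa$. If $n_i$ denotes the orthogonal projection of $a_i$ onto $W$, then

$$N_J:=\ker V_J=\{w\in W:\langle n_i,w\rangle=0\text{ for all }i\in J\}.\tag{8}$$

Let $P_J$ be the orthogonal projector onto $N_J$. For $i\in J$, define the *multiplier* $\nu_i^J(h)=\sigma\langle a_i,V_J^\dagger Eh\rangle$, which is linear in $h$.

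**Lemma 1.** *Let $p$ and $\epsilon$ be the direction and the regularization parameter at a nonoptimal point $y^*+h$, with $h$ small. Put $J=J(h)$ and $\hat h=h+p$. Then $p\perp N_J$ and*

$$\hat h=P_Jh+O(\|h\|^2),\tag{9}$$

$$\langle a_i,\hat h\rangle=\tfrac\epsilon\sigma\big(\nu_i^J(h)+O(\|h\|^2)\big)\qquad(i\in J),\tag{10}$$

$$f(\hat h)=f(P_Jh)+O(\|h\|^3),\qquad\langle\nabla f(h),p\rangle=-2f(h)+O(\|h\|^3).\tag{11}$$

*Moreover, for every $J\subseteq I$ and $w\in W$,*

$$w-P_Jw=\sum_{i\in J}\nu_i^J(w)\,n_i.\tag{12}$$

To first order, a unit step projects the error onto the kernel of the generalized Hessian. By (10), it also drops the indices with negative multipliers from the active set. The rate depends on whether this process can go on forever.

## 5 Convergence analysis

### 5.1 Convergence with the Armijo line search

**Theorem 1.** *Suppose that one of the following holds:*

*(a) $\kappa\le2$;*

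*(b) $\kappa=3$, and $x$ lies outside a certain finite union of affine hyperplanes determined by $A,B,b,d,\lambda,\sigma$;*

*(c) the rows of $B$ have pairwise disjoint supports.*

*Then for every starting point of Algorithm 1 there is an integer $K$ such that*

$$e_{j+K}=O(e_j^2).$$

The next result shows that (a) and (b) are sharp.

**Theorem 2.** *Fix $\lambda$, $\sigma$ and the parameters of Algorithm 1. Let $0<\rho<\sqrt{1-2\mu}$ and $d=0$.*

*(a) There is a subproblem with $m=1$, $n=6$ and $s=\kappa=3$, and a nonempty open set of starting points, for which all steps are unit steps and $e_{j+1}/e_j\to\rho$.*

*(b) Let $m\ge1$, $n\ge s\ge4$ and $0<\zeta<\rho$. There is a nonempty open set of data $(A,B,b,x)$, all with $\kappa=s$, with the following property. Each has a nonempty open set of starting points for which all steps are unit steps and $|e_{j+1}/e_j-\rho|<\zeta$ for large $j$.*

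**Remark 1.** As $\varepsilon\to0$, reaching $e_j\le\varepsilon$ takes $O(\log\log(1/\varepsilon))$ iterations in Theorem 1 and $\Theta(\log(1/\varepsilon))$ in Theorem 2. The range of $\rho$ is the one allowed by the Armijo test: by (5) and (11), an accepted unit step has $\Delta_{j+1}/\Delta_j\le1-2\mu+o(1)$.

### 5.2 Convergence with exact line search

**Theorem 3.** *With exact line search, for all data and every starting point,*

$$e_{j+\kappa+1}=O(e_j^{3/2}).$$

Along a line, $\theta$ is piecewise quadratic with at most $2n$ breakpoints. Once $\bar A^Tp^j$ is known, exact line search therefore costs $O(m+n\log n)$ operations.

## 6 Examples

**Sum to zero constraints.** Suppose that the coefficients sum to zero within each of $s$ disjoint groups. Then $\kappa$ is the number of groups in which $x^+$ vanishes. Theorem 1(c) applies however large this number is.

**Generalized Lasso.** Let $D$ be the edge–vertex incidence matrix of a connected graph, and consider

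$$\min_\xi\ \tfrac12\|\xi-b\|^2+\lambda\|D\xi\|_1.$$

The mean of the solution is that of $b$. The differences $D\xi$ solve (1) with $A=D^\dagger$ and $d=0$, where the rows of $B$ form an orthonormal basis of the cycle space $\ker D^T$. Here $\kappa$ is the number of independent cycles formed by the edges on which $x^+$ vanishes. The $3\times3$ grid has four independent cycles, and this is already enough for failure.

**Theorem 4.** *Consider the $3\times3$ grid with $\lambda=3$, any $\sigma>0$ and $\mu<15/32$. There is an open set of images $b$, whose closure contains*

$$\bar b=\begin{pmatrix}-4&7&-4\\1&0&1\\-4&7&-4\end{pmatrix},$$

*for which Algorithm 1 with $x=0$ and $y^0=0$ takes only unit steps and $e_{j+1}/e_j\to1/4$.*

In this example $x^+=0$. Remark 2 in the appendix gives the same rate on larger grids with $x^+\neq0$.

## 7 Conclusion

We have determined how far constraint nondegeneracy can be relaxed for the semismooth Newton method of Deng and So. Superlinear convergence survives a defect of two always, and a defect of three generically. From defect four on it fails robustly, unless the line search is changed or the constraints have further structure.

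Our results concern a single subproblem, solved with exact Newton directions. It remains open to find the threshold for truncated conjugate gradient directions, and to quantify the effect on the outer ALM loop.

## References

Ben Gharbia, I. and Gilbert, J. Ch. Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix. *Mathematical Programming*, 134:349–364, 2012.

Deng, Z. and So, A. M.-C. An efficient augmented Lagrangian based method for constrained Lasso. arXiv:1903.05006, 2019.

Ding, C., Feng, F., and Li, X. Semismooth Newton methods for degenerate polyhedral projection. arXiv:2607.12551, 2026.

Facchinei, F., Fischer, A., and Herrich, M. An LP-Newton method: nonsmooth equations, KKT systems, and nonisolated solutions. *Mathematical Programming*, 146:1–36, 2014.

Gaines, B. R., Kim, J., and Zhou, H. Algorithms for fitting the constrained lasso. *Journal of Computational and Graphical Statistics*, 27:861–871, 2018.

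Han, S.-P. Least-squares solution of linear inequalities. Technical Report 2141, Mathematics Research Center, University of Wisconsin–Madison, 1980.

Hoffman, A. J. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

Hu, J., Tian, T., Pan, S., and Wen, Z. On the local convergence of the semismooth Newton method for composite optimization. arXiv:2211.01127, 2022.

Lee, C.-p. and Wright, S. J. Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470, 2026.

Li, D.-H., Fukushima, M., Qi, L., and Yamashita, N. Regularized Newton methods for convex minimization problems with singular solutions. *Computational Optimization and Applications*, 28:131–147, 2004.

Li, X., Sun, D., and Toh, K.-C. A highly efficient semismooth Newton augmented Lagrangian method for solving Lasso problems. *SIAM Journal on Optimization*, 28:433–458, 2018.

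Li, X., Sun, D., and Toh, K.-C. An asymptotically superlinearly convergent semismooth Newton augmented Lagrangian method for linear programming. *SIAM Journal on Optimization*, 30:2410–2440, 2020.

Luo, Z.-Q. and Tseng, P. On the linear convergence of descent methods for convex essentially smooth minimization. *SIAM Journal on Control and Optimization*, 30:408–425, 1992.

Shi, P., Zhang, A., and Li, H. Regression analysis for microbiome compositional data. *Annals of Applied Statistics*, 10:1019–1040, 2016.

Wang, C. and Tang, P. A dual semismooth Newton based augmented Lagrangian method for large-scale linearly constrained sparse group square-root Lasso problems. arXiv:2111.13878, 2021.

## A Proofs

### A.1 Proofs for Section 4

Let $V$ be any matrix of the form $H+\sigma\sum_{i\in R}\bar A_i\bar A_i^T$. Its kernel lies in $\{0\}\times\mathbb R^s$, where $E$ is the identity. By symmetry, $\ker V$ and $\operatorname{range}V$ are therefore invariant under both $E$ and $V+\epsilon E$. Let $\ell>0$ be the least nonzero eigenvalue among these finitely many matrices.

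*Proof of Proposition 1.* Write $g^j=\nabla\theta(y^j)$. Suppose that $-\langle g^j,p^j\rangle\ge t\|p^j\|^2$ for some $t\in(0,L]$. By the descent lemma, (5) holds for all step sizes up to $t/L$, so the Armijo step is at least $\delta t/L$. We also have $-\langle g^j,p^j\rangle\ge\|g^j\|^2/(L+1)$. Hence, with either line search,

$$\theta(y^j)-\theta(y^{j+1})\ge\frac{\mu\delta t}{L(L+1)}\|g^j\|^2.\tag{13}$$

We may always take $t=\epsilon_j$. Thus $g^j\to0$, and $\operatorname{dist}(y^j,Y^*)\to0$ because level sets are compact.

Each sign vector $\pi\in\{-1,0,1\}^n$ defines a closed polyhedron

$$\{y:\ \pi_iz_i(y)\ge\lambda\text{ if }\pi_i\ne0,\quad|z_i(y)|\le\lambda\text{ if }\pi_i=0\},$$

on which $\nabla\theta$ is affine. Those that miss the compact set $Y^*$ have positive distance from it. So for large $j$, the polyhedron with $\pi=\operatorname{sign}\operatorname{soft}(z(y^j))$ contains a minimizer $\bar y$. With $V=V(y^j)$, we get

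$$g^j=V(y^j-\bar y),\qquad\Delta_j=\tfrac12\langle g^j,V^\dagger g^j\rangle.$$

Therefore $2\ell\Delta_j\le\|g^j\|^2\le2L\Delta_j$.

By invariance, $p^j\in\operatorname{range}V$. So we may take $t=\ell$, and $\|p^j\|\le\|g^j\|/\ell$. This bounds the Armijo steps from below, and (13) gives the Q-linear decrease of $\Delta_j$. Summing a geometric series gives $\sum_{k\ge j}\|p^k\|=O(\sqrt{\Delta_j})$. This proves convergence and the first inequality in (6). The second follows from the descent lemma. ∎

*Proof of Lemma 1.* Since $\nabla f(h)=V_Jh$, we have $p\in N_J^\perp$ and

$$\hat h=\epsilon(V_J+\epsilon E)^{-1}Eh.$$

The inverse equals $\epsilon^{-1}$ on $N_J$ and $V_J^\dagger+O(\epsilon)$ on $N_J^\perp$. The component of $Eh$ in $N_J$ is $P_Jh$. Therefore

$$\hat h=P_Jh+\epsilon V_J^\dagger Eh+O(\epsilon^2\|h\|).$$

As $0<\epsilon\le L\|h\|$, this gives (9) and (10). Equation (11) follows from (9), the bound $\|\nabla f(h')\|\le L\|h'\|$ and $V_JP_J=0$.

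For (12), write

$$w-P_Jw=V_JV_J^\dagger w=V_\emptyset V_J^\dagger w+\sum_{i\in J}\nu_i^J(w)a_i$$

and project onto $W=\ker V_\emptyset$. ∎

### A.2 Proofs for multi-step quadratic convergence

Fix a run with the Armijo rule and limit $y^*$, and put $h^j=y^j-y^*$. By Proposition 1, its step sizes lie in a finite set $\mathcal A\subset(0,1]$. Put $c=(1-2\mu)c_0/2$.

We first remove the error terms from Lemma 1.

**Definition 2.** A *model orbit of length $K$* consists of vectors $h_0,\dots,h_K$, sets $J_0,\dots,J_K\subseteq I$ and step sizes $\beta_0,\dots,\beta_{K-1}\in\mathcal A$ such that, with $P_k=P_{J_k}$:

- (M1) $h_{k+1}=(1-\beta_k)h_k+\beta_kP_kh_k$.
- (M2) $\langle a_i,h_k\rangle\ge0$ for $i\in J_k$, and $\langle a_i,h_k\rangle\le0$ for $i\in I\setminus J_k$.
- (M3) $\nu_i^{J_k}(h_k)\le0$ for $i\in J_k\setminus J_{k+1}$.
- (M4) $f(h_k)\ge c\|h_k\|^2>0$ for all $k\le K$, and $f(P_kh_k)\ge c\|h_k\|^2$ whenever $\beta_k<1$.

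**Lemma 2.** *If there is no model orbit of length $K$, then $e_{j+K}=O(e_j^2)$.*

*Proof.* Suppose that $e_{j+K}/e_j^2\to\infty$ along a subsequence. Refine it so that $J_k=J(h^{j+k})$ and $\beta_k=\alpha_{j+k}$ do not depend on $j$. By (6) and the monotonicity of $\Delta_j$,

$$e_{j+k}=O(e_j)\quad\text{and}\quad e_j^2=o(e_{j+k})\qquad(0\le k\le K).$$

For these sets and step sizes, (M1)–(M3) form a fixed homogeneous system of linear equations and inequalities. The tuple $(h^j,\dots,h^{j+K})$ satisfies (M2) exactly, and it satisfies (M1) up to $O(e_j^2)$ by (9). If $i\in J_k\setminus J_{k+1}$, then $\langle a_i,h^{j+k}\rangle>0\ge\langle a_i,h^{j+k+1}\rangle$. This forces $\langle a_i,h^{j+k}+p^{j+k}\rangle\le0$, so (M3) also holds up to $O(e_j^2)$ by (10).

Hoffman's (1952) bound states that the distance to the solution set of a fixed consistent system of linear inequalities is at most a constant times the violation. Hence there is an exact solution of (M1)–(M3) with

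$$\|h_k-h^{j+k}\|=O(e_j^2)=o(e_{j+k}).$$

By (6), $f(h^{j+k})\ge c_0e_{j+k}^2$. If $\beta_k<1$, the unit step was rejected, and (11) gives

$$f(P_kh^{j+k})\ge(1-2\mu)c_0e_{j+k}^2-O(e_{j+k}^3).$$

Replacing $h^{j+k}$ by $h_k$ changes each of these quantities by $o(e_{j+k}^2)$. So (M4) holds for large $j$, and we have a model orbit of length $K$. ∎

It remains to bound the length of model orbits. Damped steps can be handled for any defect.

**Lemma 3.** *The number of consecutive damped steps in a model orbit is bounded independently of the orbit.*

*Proof.* By (M2), $J(h_k)\subseteq J_k$, so $P_kh_k\in N_{J(h_k)}$. On a damped step, (M1) therefore gives $J(h_k)\subseteq J(h_{k+1})$. Within a sequence of damped steps, this inclusion is strict at most $|I|$ times.

If the two sets are equal, then $f(h_{k+1})=(1-\beta_k)^2f(h_k)$ by (7), while

$$\|h_{k+1}\|^2=(1-\beta_k)^2\|h_k\|^2+\beta_k(2-\beta_k)\|P_kh_k\|^2.$$

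By (M4), $\|P_kh_k\|^2\ge(2c/L)\|h_k\|^2$. So the step multiplies $\|h_k\|^2/f(h_k)$ by at least $1+(2c/L)\min\mathcal A$. This ratio always lies in $[2/L,1/c]$, so only boundedly many such steps can occur in a row. ∎

**Lemma 4.** *A model orbit has at most three unit steps in each of the following cases:*

*(a) $\kappa\le2$;*

*(b) $\kappa=3$ and the vectors $n_i$, $i\in I$, are linearly independent;*

*(c) the rows of $B$ have disjoint supports.*

*Proof.* For $l<K$, (M4) gives $f(P_lh_l)>0$, whether or not step $l$ is damped. Since $P_lh_l\in N_{J_l}$, this means that

$$\langle n_i,P_lh_l\rangle>0\quad\text{for some }i\in I\setminus J_l.\tag{14}$$

Suppose that there are four unit steps, and let step $k$ be the second. All iterates after the first unit step lie in $W$. We select three indices, which we name $1,2,3$.

By (M2), $\langle h_k,V_{J_k}h_k\rangle=2f(h_k)>0$, so $h_k\ne P_kh_k$. Thus (12) gives

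$$0<\|h_k-P_kh_k\|^2=\sum_{i\in J_k}\nu_i^{J_k}(h_k)\langle n_i,h_k\rangle.$$

Hence some index $1\in J_k$ has a positive multiplier and $n_1\neq0$. By (M3), $1\in J_{k+1}$.

By (14), some index $2\notin J_k$ has $\langle n_2,h_{k+1}\rangle>0$, and so $2\in J_{k+1}$. By (14) again, some index $3\notin J_{k+1}$ has

$$\langle n_3,P_{k+1}h_{k+1}\rangle>0.\tag{15}$$

*Case (a).* We have $n_1\perp h_{k+1}$ and $n_1,n_2\perp P_{k+1}h_{k+1}$. So $n_1,n_2,n_3$ are linearly independent vectors in $W$, which is impossible.

*Case (c).* Here $W$ is a coordinate subspace, and each $n_i$ is a multiple of a coordinate vector. So $P_k$ sets some coordinates to zero and keeps the others. This contradicts $\langle n_2,h_k\rangle\le0<\langle n_2,P_kh_k\rangle$.

*Case (b).* Now $I=\{1,2,3\}$, $J_{k+1}=\{1,2\}$ and $J_k\subseteq\{1,3\}$. Only signs matter below, so we rescale the $n_i$ to unit length and the multipliers in (12) accordingly. Put $G_{il}=\langle n_i,n_l\rangle$. If $w\in W$ satisfies $\langle n_1,w\rangle=0<\langle n_2,w\rangle$, as $h_{k+1}$ does, then

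$$w-P_{\{1,2\}}w=t(n_2-G_{12}n_1)\quad\text{for some }t>0.\tag{16}$$

Suppose first that $G_{12}<0$. Then both multipliers in (16) are positive, so both indices stay active by (M3). The next active set is not $I$, by (14), so it is again $\{1,2\}$. A damped step preserves the conditions on $w$, so this argument repeats up to and including the third unit step. After that step, (14) and (M2) make index $3$ active as well. The active set is then $I$, which contradicts (14) because a further step remains.

Suppose now that $G_{12}\ge0$. By (12) and (M3),

$$h_k-h_{k+1}=\nu_1n_1+\nu_3n_3,\qquad\nu_1>0\ge\nu_3,$$

where $\nu_3=0$ if $3\notin J_k$. Taking the inner product with $n_2$ gives $\nu_1G_{12}+\nu_3G_{23}<0$. Hence $\nu_3<0$, $G_{23}>0$ and $3\in J_k$. In particular, $\langle n_3,h_{k+1}\rangle=0\le\langle n_3,h_k\rangle$.

Taking the inner product with $n_3$ now gives $|\nu_3|\le\nu_1G_{13}\le\nu_1$. Together these inequalities yield $G_{12}G_{13}\le G_{12}<G_{23}$. By (16),

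$$\langle n_3,P_{k+1}h_{k+1}\rangle=-t(G_{23}-G_{12}G_{13})<0,$$

which contradicts (15). ∎

**Lemma 5.** *Fix all data except $x$. For $x$ outside a finite union of affine hyperplanes, the vectors $n_i$, $i\in I$, are linearly independent at every $y^*\in Y^*$.*

*Proof.* Fix $S$, $I$ and the signs $\pi_i$ of $z_i^*$ on $S\cup I$. There are finitely many choices. If the $n_i$ are dependent, there is $q\in\ker B$ supported on $S\cup I$ with $q_I\ne0$. We choose $q$ depending only on $S$ and $I$.

By (4), $x^+$ minimizes the strongly convex quadratic

$$\tfrac12\|Ax'-b\|^2+\lambda\langle\pi_S,x'_S\rangle+\tfrac1{2\sigma}\|x'_S-x_S\|^2$$

over the affine set $\{x':Bx'=d,\ \operatorname{supp}x'\subseteq S\}$. So $x^+$ is a fixed affine function of $x_S$. The same holds for $u^*=Ax^+-b$ and for $z_i^*=x_i^+/\sigma+\lambda\pi_i$, $i\in S\cup I$. The identity

$$\langle q,x\rangle/\sigma=\langle q,z^*\rangle+\langle Aq,u^*\rangle$$

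then expresses $\langle q_I,x_I\rangle$ as a fixed affine function of $x_S$. This confines $x$ to a hyperplane. ∎

*Proof of Theorem 1.* By Lemmas 3, 4 and 5, model orbits have bounded length. Apply Lemma 2. ∎

### A.3 Proofs for linear convergence

**Definition 3.** A *spiral* at $y^*\in Y^*$ is a periodic sequence of sets $J_k\subseteq I$ and unit vectors $\omega_k\in W\cap N_I^\perp$ such that, with $\rho_k=\langle\omega_k,\omega_{k+1}\rangle$:

- (C1) $N_{J_k}=\mathbb R\omega_{k+1}\oplus N_I$, $\ 0<\rho_k<1$, and $\rho_k^2f(\omega_{k+1})<(1-2\mu)f(\omega_k)$.
- (C2) The numbers $\nu_i^{J_k}(\omega_k)$ for $i\in J_k$, and $\langle n_i,\omega_{k+1}\rangle$ for $i\in I\setminus J_k$, are positive if $i\in J_{k+1}$ and negative otherwise.

Write $h^\perp=h-P_Ih$. Given $\eta,r>0$, let $U_k$ be the open set of all $h$ such that

$$\|h\|<r,\qquad h^\perp\ne0,\qquad\big\|h^\perp/\|h^\perp\|-\omega_k\big\|<\eta,$$

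and $\langle a_i,h\rangle$ is positive for $i\in J_k$ and negative for $i\in I\setminus J_k$.

**Lemma 6.** *Given a spiral, choose $\eta$ and then $r$ sufficiently small. Then every $U_k$ is nonempty. If $y^0\in y^*+U_k$, all steps are unit steps, $y^j\in y^*+U_{k+j}$ for all $j$, and $e_{j+1}/e_j-\rho_{k+j}\to0$.*

*Proof.* By (C1) and (C2), for small $t>0$ the set $U_k$ contains the small positive multiples of $\omega_k+tV_{J_{k-1}}^\dagger\omega_{k-1}$.

The function $f$ and the set $J(h)$ are invariant under translation by $N_I$, and the Newton directions are orthogonal to $N_I$. So $P_Ih$ stays fixed and does not affect the evolution of $h^\perp$. We may thus assume that $h=h^\perp$.

For $h\in U_k$, (9) and (C1) give

$$\hat h=\langle h,\omega_{k+1}\rangle\,\omega_{k+1}+O(\|h\|^2),\qquad\big|\langle h,\omega_{k+1}\rangle-\rho_k\|h\|\big|\le\eta\|h\|.\tag{17}$$

Choose $\eta$ so that the strict inequalities in (C1) and (C2) hold with a uniform margin when $\omega_k$ is replaced by any unit vector within distance $\eta$. For small $r$, (11) and (C1) then show that the unit step is accepted. By (10), (17) and (C2), the numbers $\langle a_i,\hat h\rangle$ have the signs required in $U_{k+1}$.

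By (17), the direction of $\hat h$ is within $O(\|h\|)$ of $\omega_{k+1}$, and $\|\hat h\|\le\bar\rho\|h\|$ for a fixed $\bar\rho<1$. Thus $\hat h\in U_{k+1}$. By induction, the errors tend to zero and their directions approach $\omega_{k+j}$. Now (17) gives the ratio. ∎

*Proof of Theorem 2(a).* Indices are taken modulo $3$. Choose unit vectors $w_1,w_2,w_3\in\mathbb R^3$ with pairwise inner products $\rho$, and let $B_1,B_2,B_3$ be the dual basis. Add three columns $B_{k'}=B_k-B_{k-1}$. Put

$$A_k=2/\sqrt\sigma,\qquad A_{k'}=1/\sqrt\sigma,\qquad b=0,\qquad x=\sigma\lambda(1,\dots,1).$$

Then $y^*=0$ is a minimizer, $S=\emptyset$ and $\kappa=3$. All six indices lie in $I$, with $a_i=(-A_i,B_i)$ and $n_i=(0,B_i)$.

Take $\omega_k=(0,w_k)$ and $J_k=\{k-1,k,k'\}$. Then $N_{J_k}=\mathbb R\omega_{k+1}$, $\rho_k=\rho$ and $f(\omega_k)=\sigma$, so (C1) holds.

The indices outside $J_k$ are $k+1$, $(k+1)'$ and $(k+2)'$. For these, $\langle n_i,\omega_{k+1}\rangle$ equals $1$, $1$ and $-1$, as (C2) requires.

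It remains to find the multipliers $\nu_i=\nu_i^{J_k}(\omega_k)$. Taking inner products of (12) with $\omega_k$ and $\omega_{k-1}$ gives

$$\nu_k+\nu_{k'}=1-\rho^2,\qquad\nu_{k-1}-\nu_{k'}=\rho-\rho^2.$$

Let $g=V_{J_k}^\dagger\omega_k$. The $u$-component of $V_{J_k}g$ vanishes, so $\sqrt\sigma\,g_u=2\nu_{k-1}+2\nu_k+\nu_{k'}$. Also $a_{k-1}-a_k+a_{k'}=(-1/\sqrt\sigma,0)$, so $\nu_{k-1}-\nu_k+\nu_{k'}=-\sqrt\sigma\,g_u$. Hence $3\nu_{k-1}+\nu_k+2\nu_{k'}=0$. The three equations give

$$(\nu_{k-1},\nu_k,\nu_{k'})=\frac{1-\rho}4\,(-1,\ 5+8\rho,\ -1-4\rho).$$

These are the signs required by (C2). Apply Lemma 6. ∎

**Lemma 7.** *Let $I=\{1,2,3,4\}$, with indices modulo $4$, and let the $n_i$ be linearly independent. Let $\omega_k$ be the unit vector in their span with $\langle n_i,\omega_k\rangle=0$ for $i\ne k$ and $\langle n_k,\omega_k\rangle>0$. Suppose that $\langle n_k,\omega_k\rangle$ does not depend on $k$, and that*

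$$\langle\omega_k,\omega_{k+1}\rangle=\rho>0,\qquad\langle\omega_k,\omega_{k+2}\rangle=\gamma,\qquad\gamma<\rho^2<1-2\mu.$$

*Then the sets $J_k=I\setminus\{k+1\}$ and the vectors $\omega_k$ form a spiral. The conclusion persists under small perturbations of the $n_i$.*

*Proof.* Condition (C1) follows from (8) and $f(\omega_k)=\frac\sigma2\langle n_k,\omega_k\rangle^2$. The only index outside $J_k$ is $k+1$, and it satisfies (C2). For $i\in J_k$, (12) gives

$$\nu_i^{J_k}(\omega_k)\,\langle n_i,\omega_i\rangle=\langle\omega_k-\rho_k\omega_{k+1},\omega_i\rangle.$$

For $i=k$, $k-1$ and $k+2$, the right side equals $1-\rho^2>0$, $\rho(1-\gamma)>0$ and $\gamma-\rho^2<0$, respectively. This is (C2). All these inequalities are strict, and their terms depend continuously on the $n_i$. ∎

*Proof of Theorem 2(b).* Choose $\gamma$ with $2\rho-1<\gamma<\rho^2$. The circulant matrix with first row $(1,\rho,\gamma,\rho)$ has eigenvalues $1+\gamma\pm2\rho$ and $1-\gamma$, all positive. So it is the Gram matrix of independent unit vectors $w_1,\dots,w_4\in\mathbb R^s$.

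Let $B_1,\dots,B_4$ be the dual basis in their span, and complete $B$ to a matrix of rank $s$. Take any $A$, together with $b=0$ and $x=\sigma\lambda(1,1,1,1,0,\dots,0)$. Then $y^*=0$ satisfies the hypotheses of Lemma 7.

For nearby data, put $u^*=-b$ and let $v^*$ be the least-norm solution of the four equations $z_i(u^*,v)=\lambda$, $i\le4$. By continuity, $|z_i(y^*)|<\lambda$ for $i>4$. Since $d=0$, (3) shows that $y^*$ is a minimizer. It has $S=\emptyset$, $I=\{1,2,3,4\}$ and $n_i=(0,B_i)$. Lemmas 7 and 6 apply, and the $\rho_k$ are as close to $\rho$ as we wish. ∎

*Proof of Theorem 4.* Number the four unit squares of the grid clockwise from the top left. Orient squares $1$ and $3$ clockwise, and squares $2$ and $4$ counterclockwise. These orientations agree on shared edges. Let $(D\xi)_i$ be the value at the head of edge $i$ minus the value at its tail. Any other orientation only changes signs of coordinates of $z$, and leaves the iterates unchanged.

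The indicator vectors $c_1,\dots,c_4\in\{0,1\}^{12}$ of the squares form a basis of $\ker D^T$, with

$$\langle c_k,c_k\rangle=4,\qquad\langle c_k,c_{k+1}\rangle=1,\qquad\langle c_k,c_{k+2}\rangle=0.$$

Give the label $k$ to the outer horizontal edge of square $k$. Let $\bar z$ equal $3$ on edges $1,\dots,4$ and $-1$ on the other eight. Then $\bar z\perp c_k$ for all $k$, so $\bar z\in\operatorname{range}D$. Direct computation gives $D^T\bar z=\bar b$, and hence $A^T\bar b=\bar z$.

For $b$ near $\bar b$, define

$$t_k(b)=(A^Tb)_k-3,\qquad\omega_k=(0,Bc_k/2),\qquad y^*(b)=(-b,0)-2\sum_kt_k(b)\,\omega_k.$$

Since $B^TBc_k=c_k$, we have $z(y^*(b))=A^Tb-\sum_kt_k(b)c_k$. This vector equals $3$ on edges $1,\dots,4$ and is close to $-1$ elsewhere. So $y^*(b)$ is a minimizer with $S=\emptyset$ and $I=\{1,2,3,4\}$.

For $i\in I$, the product $\langle n_i,\omega_k\rangle$ equals $1/2$ if $i=k$ and $0$ otherwise. Lemma 7 therefore applies with $\rho=1/4$ and $\gamma=0$, because $\mu<15/32$. The function $f$ does not depend on $b$, and it represents $\theta$ on a ball whose radius is uniform for $b$ near $\bar b$. So one set $U_1$ works in Lemma 6 for all such $b$.

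At $y^0=0$ we have $V(y^0)=H$ and $\nabla\theta(y^0)=(b,0)$, so $p^0=(-b,0)$. For the unit step, (5) reads

$$-\tfrac12\|b\|^2+\tfrac\sigma2\|\operatorname{soft}(A^Tb)\|^2\le-\mu\|b\|^2,$$

which holds near $\bar b$. Thus $y^1-y^*(b)=2\sum_kt_k(b)\omega_k$.

This vector lies in $U_1$ for an open set of $t\in\mathbb R^4$. For small $\eta'>0$, that set contains the small positive multiples of $(1,-\eta',\eta',\eta')$.

Finally, the affine map $b\mapsto t(b)$ vanishes at $\bar b$ and is onto. Indeed, the vector $q$ that equals $t_k$ on edge $k$, equals $-t_k$ on the other outer edge of square $k$, and vanishes elsewhere lies in $\operatorname{range}D$, so $t(\bar b+D^Tq)=t$. Hence the images $b$ near $\bar b$ with $y^1-y^*(b)\in U_1$ form an open set with $\bar b$ in its closure. Apply Lemma 6. ∎

**Remark 2.** On a larger grid, take $\xi$ constant on a $3\times3$ block, with a nonzero difference across every other edge. Put $x=0$ and $x^+=D\xi$. Let $z^*=\bar z$ on the block and $z^*=x^+/\sigma+\lambda\operatorname{sign}(x^+)$ elsewhere. Since $\bar A^T$ is onto, there is $y^*$ with $z(y^*)=z^*$, and it is a minimizer for $b=Ax^+-u^*$. The space $W$ is again spanned by the four vectors $\omega_k$. Lemmas 7 and 6 then give an open set of starting points with ratio $1/4$.

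### A.4 Proof for exact line search

*Proof of Theorem 3.* Suppose that the claim fails. Write $e=e_j$, and for $0\le k\le\kappa+1$ put

$$h_k=y^{j+k}-y^*,\quad f_k=f(h_k),\quad J_k=J(h_k),\quad P_k=P_{J_k},\quad p_k=p^{j+k},\quad\beta_k=\alpha_{j+k}.$$

By (6), along a subsequence of $j$ we have $\|h_k\|=O(e)$ and $e^3=o(f_k)$ for all these $k$. Take $j$ large in this subsequence, and let $k\le\kappa$. By (9),

$$h_{k+1}=(1-\beta_k)h_k+\beta_kP_kh_k+O(e^2).\tag{18}$$

Since $P_kh_k\in N_{J_k}$, differentiating (7) gives

$$\nabla f(h_{k+1})=(1-\beta_k)\nabla f(h_k)+q_k+O(e^2),\qquad q_k=\sigma\sum_{i\in I\setminus J_k}\langle a_i,h_{k+1}\rangle_+\,a_i.$$

Note that $\langle q_k,h_k\rangle\le0$. Exact line search gives $\langle\nabla f(h_{k+1}),p_k\rangle\le0$, with equality if $\beta_k<1$. Therefore

$$2f_{k+1}=\langle\nabla f(h_{k+1}),h_{k+1}\rangle\le\langle\nabla f(h_{k+1}),h_k\rangle\le2(1-\beta_k)f_k+O(e^3),$$

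and so

$$1-\beta_k\ge\frac{f_{k+1}}{2f_k}>0.\tag{19}$$

We are thus in the case of equality, and (11) yields

$$\langle q_k,p_k\rangle=2(1-\beta_k)f_k+O(e^3)\ge f_{k+1}/2.$$

As $\|p_k\|=O(e)$, there is an index $i_k\in I\setminus J_k$ with

$$\langle a_{i_k},h_{k+1}\rangle\ge c_1f_{k+1}/e,$$

where $c_1>0$ does not depend on $j$. The right side dominates $e^2$, and $\langle a_{i_k},h_k\rangle\le0$. So (18) implies that $\langle n_{i_k},P_kh_k\rangle>0$.

We claim that $i_k$ stays active. Suppose that $\langle a_{i_k},h_l\rangle\ge c'f_l/e$ for some $l\le\kappa$ and some constant $c'>0$. Then $i_k\in J_l$, and (18) and (19) give

$$\langle a_{i_k},h_{l+1}\rangle\ge\frac{c'f_{l+1}}{2e}-O(e^2)\ge\frac{c'f_{l+1}}{4e}.$$

By induction, $i_k\in J_l$ whenever $k<l\le\kappa$.

Hence $\langle n_{i_k},P_lh_l\rangle$ is zero for $k<l$ and positive for $k=l$. The $\kappa+1$ vectors $n_{i_0},\dots,n_{i_\kappa}$ are therefore linearly independent, which contradicts $\dim W=\kappa$. ∎
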